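# The Optimal Size–Time Trade-off for Quantum Associative Memory with Low Contention

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study associative memories that store $m=e^{\kappa n}$ random $n$-bit patterns in a unitary operator, and we measure recall time by the number of calls to that operator. We assume low contention, a condition met by every Hebbian Hamiltonian of bounded mean-square energy. Let the cue have independent errors and correlation $\rho$ with its pattern, and let the operator have dimension $m^c$, where $1<c<\rho^{-2}$. We prove that the optimal recall time is $m^{\tau}$ with

$$\tau=(1+o(1))\,\frac{c\,d(1/c\,\|\,\rho^2)}{2\ln(1/\kappa)}\qquad(n\to\infty,\ \text{then }\kappa\to0),$$

where $d$ is the binary relative entropy. For diagonal operators under the same assumptions, including phase oracles, the exponent stays bounded away from zero. When each write is also small, we find the optimal exponent for pattern completion, in the same limit and for any dimension. The main lower bound rests on a new hypercontractive inequality for operator-valued functions.

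## I. INTRODUCTION

An associative memory is given a list of patterns and must later return one of them from a corrupted or incomplete copy, called the cue. A Hopfield network holds a number of $n$-bit patterns that is at most linear in $n$ [Hop82]. Networks with higher-order interactions hold exponentially many [KH16, DHLUV17], but their standard recall rule compares the cue with every stored pattern.

Salman, Even and Baram [SEB] proposed keeping the memory in a quantum operator. Their operator flips the phase of each stored pattern, so a write is a rank-one change. Recall is a modified Grover search, which makes about $2^{n/2}$ calls when the cue matches a single pattern. Their aim was exponential capacity together with sub-exponential recall time. This raises two questions. How fast can a memory operator be read? Does anything improve when the operator is not a phase oracle?

We answer both questions, to leading order in the exponent, for random patterns and memories of low contention. A suitable Hebbian operator can be read in $m^\tau$ calls, with $\tau$ tending to zero as the storage rate $\kappa$ does. No diagonal low-contention operator of the same size achieves this. A matching lower bound shows that the time remains exponential in $n$ until the dimension reaches about $m^{1/\rho^2}$.

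### A. The Model

Fix $\kappa>0$ and let $m=\lceil e^{\kappa n}\rceil$. The patterns $y^1,\dots,y^m$ are independent and uniform in $\{\pm1\}^n$. The target is $y=y^{i^*}$ for a uniform index $i^*$.

The cue $x$ is formed independently in each coordinate. With probability $1-\sigma$ the bit is missing, and $x_j=0$. Otherwise $x_j$ is $y_j$, flipped with probability $p<1/2$. We assume that

$$\rho=\sqrt\sigma\,(1-2p)$$

is a constant in $(0,1)$. Pure *correction* is the case $\sigma=1$, and pure *completion* is the case $p=0$.

A *storage rule* assigns a $D\times D$ unitary $U$ to each list of $m$ slots, some of which may be empty. A *reader* receives $x$, makes at most $T$ controlled calls to $U$ or $U^\dagger$, and must output $y$ with probability at least $2/3$. It may be adaptive, and its workspace and other operations are unrestricted.

As in [SEB, Tru26], a use of the memory has unit cost. We make no claim about the number of elementary gates needed to implement $U$.

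Call $i^*$ and the other $m-1$ patterns the *background*. Let $U^-$ be the operator with slot $i^*$ empty, and put

$$\Delta_y=U-U^-,\qquad Q_y=\tfrac18\left(\Delta_y^\dagger\Delta_y+\Delta_y\Delta_y^\dagger\right).\tag{1}$$

Then $0\le Q_y\le I$, and $\langle\psi|Q_y|\psi\rangle$ measures how much writing $y$ changes the response to $|\psi\rangle$. We use two conditions, each required to hold with probability $1-o(1)$ over the background.

- The rule has **low contention** if $\|\mathbb E_yQ_y\|\le m^{-1+o(1)}$. Informally, no probe state responds to more than $m^{o(1)}$ of the stored patterns.
- The rule has **small writes** if $\mathbb E_y\operatorname{tr}Q_y\le m^{o(1)}$. Changes of rank $m^{o(1)}$ qualify.

Low contention is an operator version of a condition used for classical tables in [PTW10]. Without it the model contains all static data structures, for which polynomial lower bounds are beyond present techniques [ALRW17].

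A rule is **bounded Hebbian** if

$$U=e^{iH},\qquad H=\sum_iH_{y^i},\qquad\|\mathbb EH^2\|\le\pi^2,\tag{2}$$

where the Hermitian matrix $H_y$ depends only on $y$. Lemma 1 shows that every such rule has low contention. For distinct patterns, the operator of [SEB] is the case $H_y=\pi|y\rangle\langle y|$.

### B. Main Results

Let $\tau(\kappa,c)$ be the infimum of those $\tau$ for which some low-contention rule with $D\le m^c$ can be read in $T\le m^\tau$ calls, for all large $n$. Write

$$d(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}.$$

**Theorem 1 (Correction).** *Let $\sigma=1$ and $1<c<\rho^{-2}$. Then*

$$\lim_{\kappa\to0}\ \tau(\kappa,c)\,\ln\frac1\kappa\;=\;\frac c2\,d\!\left(\frac1c\,\Big\|\,\rho^2\right),\tag{3}$$

*and bounded Hebbian rules achieve this limit. If $c>\rho^{-2}$ and $\kappa$ is small enough, $O(n^2\log n)$ calls suffice. If $c<1$, then $\tau(\kappa,c)\ge(1-c)/2$.*

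Define $\tau_{\rm small}(\kappa)$ in the same way for low-contention rules with small writes, with no bound on $D$.

**Theorem 2 (Completion and correction with small writes).** *For all $\sigma$ and $p$ with $0<\rho<1$,*

$$\lim_{\kappa\to0}\ \tau_{\rm small}(\kappa)\,\ln\frac1\kappa\;=\;\ln\frac1\rho .\tag{4}$$

*Bounded Hebbian rules with $D\le m^c$ achieve this limit, for any fixed $c>1$.*

For comparison we record what the classical hashing argument gives for diagonal operators.

**Theorem 3 (Diagonal operators).** *Let $\sigma=1$ and $1\le c<\rho^{-2}$. For every $\kappa$, a low-contention rule with $D\le m^c$ whose operators are diagonal in a fixed basis needs*

$$T\ge m^{\frac{(1-\rho\sqrt c)^2}{2(1-\rho^2)}-o(1)}.$$

Sec. II reduces the lower bounds to a single quantity, and Sec. III proves the inequality that controls it. Sec. IV describes the memory, and Sec. V proves the three theorems.

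## II. ANALYZING AN ARBITRARY READER

**Lemma 1.** *For a bounded Hebbian rule and every background,*

$$\|\mathbb E_yQ_y\|\le\frac{\pi^2}{4m},\qquad\operatorname{tr}Q_y\le\tfrac14\operatorname{tr}H_y^2.$$

**Proof of Lemma 1.** Let $H^-=H-H_y$. Duhamel's formula gives

$$\Delta_y=i\int_0^1e^{i(1-s)H}H_y\,e^{isH^-}ds .$$

Hence $\|\Delta_y\psi\|^2\le\int_0^1\|H_ye^{isH^-}\psi\|^2ds$. The same holds for $\Delta_y^\dagger$, with $-H^-$ in place of $H^-$. Summing over an orthonormal basis gives the trace bound.

Since $H^-$ does not depend on $y$, averaging gives $\|\mathbb E_yQ_y\|\le\frac14\|\mathbb EH_y^2\|$. Finally,

$$\mathbb EH^2=m\,\mathbb EH_y^2+m(m-1)(\mathbb EH_y)^2\ge m\,\mathbb EH_y^2.\qquad\square$$

For a fixed background define

$$\alpha=\mathbb E_x\big\|\,\mathbb E[Q_y\mid x]\,\big\|.\tag{5}$$

This is the largest average response to the target that can be obtained from a probe chosen by looking at the cue.

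**Lemma 2.** *Let $n$ be large. If a reader succeeds with probability at least $3/5$ on a fixed background, then $T^2\alpha\ge1/16$.*

**Proof of Lemma 2.** We use the hybrid argument of [BBBV97]. Defer all measurements and run the reader with $U^-$. Let $\omega_t(x)$ be the state of the called register before call $t$. Given $x$, it does not depend on $y$.

Replacing the calls one at a time shows that the final states for $U$ and $U^-$ differ in norm by at most $\sum_t\sqrt{8\operatorname{tr}\omega_t(x)Q_y}$. By Cauchy–Schwarz, their mean squared distance is at most $8T^2\alpha$.

The run with $U^-$ can only guess $y$ from $x$, so it succeeds with probability at most $((1+\rho)/2)^n$. The triangle inequality gives $\sqrt{3/5}\le o(1)+\sqrt{8T^2\alpha}$. $\square$

Suppose a reader has overall success probability $2/3$. Then it succeeds with probability at least $3/5$ on some background that satisfies the assumed conditions of Sec. I.A. We fix such a background in all the lower bounds.

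## III. HYPERCONTRACTIVITY FOR OPERATOR-VALUED FUNCTIONS

Let $N_\rho$ be the noise operator on $\{\pm1\}^n$, which multiplies the Fourier coefficient of a set $S$ by $\rho^{|S|}$. When $\sigma=1$ we have $\mathbb E[Q_y\mid x]=N_\rho Q(x)$. For scalar functions, the Bonami–Beckner inequality [OD14] states that

$$\|N_\rho f\|_s\le\|f\|_w\qquad\text{when }w-1=\rho^2(s-1),\ s\ge1.\tag{6}$$

For a function $f$ with positive semidefinite $D\times D$ values, and for $0<\theta<1$, define

$$\|f\|_{(\theta)}=\max_\omega\Big(\mathbb E_y\operatorname{tr}\big(\omega^{\theta/2}f(y)\,\omega^{\theta/2}\big)^{1/\theta}\Big)^{\theta},$$

where $\omega$ ranges over density matrices. This is one of Pisier's mixed norms (see [BK16]). For $D=1$ it is the $L_{1/\theta}$ norm.

Hypercontractivity with constant $1$ is known to fail for norms of this kind [BR22]. The next theorem allows a very small loss per coordinate, and finds a law for the exponents that differs from (6).

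**Theorem 4.** *Let $\ell\ge10$, $0<\theta_0<1$ and $0<\rho<1$. Put*

$$K=1+\frac{2\ell(1+\ln\ell)}{(\ell-1)^2},\qquad\gamma=\frac{1-\theta_0}{K},$$

*and define $\theta_1$ by*

$$e^{\ell\theta_1}-1=\rho^{2\gamma}\left(e^{\ell\theta_0}-1\right).\tag{7}$$

*Then, in every dimension and for every positive semidefinite $f$,*

$$\|N_\rho f\|_{(\theta_1)}\le\exp\!\left(n\theta_0\ell^2e^{-\ell}\right)\|f\|_{(\theta_0)}.$$

Note that $K\le2$, and that $K\to1$ as $\ell\to\infty$.

### A. A Two-Point Inequality

For positive definite $g_+,g_-$ with average $\bar g$, let

$$\operatorname{Ent}(g_+,g_-)=\tfrac12\operatorname{tr}(g_+\ln g_++g_-\ln g_-)-\operatorname{tr}\bar g\ln\bar g,$$

$$\mathcal E_\theta(g_+,g_-)=\tfrac14\operatorname{tr}\big(g_+^\theta-g_-^\theta\big)\big(g_+^{1-\theta}-g_-^{1-\theta}\big).$$

Both are nonnegative and jointly convex. Convexity of the first follows from that of relative entropy. Convexity of the second follows from Lieb's theorem that $(A,B)\mapsto\operatorname{tr}A^\theta B^{1-\theta}$ is jointly concave [Lie73].

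**Lemma 3.** *For $\ell\ge10$ and $0<\theta<1$,*

$$\operatorname{Ent}(g_+,g_-)\le\frac{K\ell}{2(1-\theta)(1-e^{-\ell\theta})}\,\mathcal E_\theta(g_+,g_-)+\ell^2e^{-\ell}\operatorname{tr}\bar g.$$

**Proof of Lemma 3.** Put $X=(g_+-g_-)/2$ and $g_z=\bar g+zX$. Let $\delta=1/\ell$, $z_0=1-\delta$ and $R_\pm=g_{\pm z_0}$. We compare both sides of the lemma with

$$J=\operatorname{tr}(R_+-R_-)(\ln R_+-\ln R_-).$$

*Step 1: bounding the entropy by $J$.* Let $\phi(z)=\operatorname{tr}g_z\ln g_z$. The integral formula for the derivative of the logarithm gives

$$\phi''(z)=\int_0^\infty\operatorname{tr}\big[X(g_z+\nu)^{-1}X(g_z+\nu)^{-1}\big]\,d\nu .$$

The integrand equals $\sum_\lambda\lambda^2/(1+z\lambda)^2$, where $\lambda\in(-1,1)$ runs over the eigenvalues of $(\bar g+\nu)^{-1/2}X(\bar g+\nu)^{-1/2}$. So $\phi''$ is convex.

Moreover, $g_z\ge(1-|z|)\bar g$, and $\operatorname{tr}XYXY$ is increasing in $Y\ge0$. Rescaling $\nu$ therefore gives

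$$\phi''(z)\le\frac{\phi''(0)}{1-|z|}.\tag{8}$$

Let $G(z)=\frac12(\phi(z)+\phi(-z))-\phi(0)$, so that $G(0)=G'(0)=0$ and $G(1)=\operatorname{Ent}(g_+,g_-)$. The function $G''$ is even and convex, hence nondecreasing on $[0,1]$. Thus $G'(z)/z$ is nondecreasing and at least $\phi''(0)$.

Direct differentiation gives $G'(z_0)/z_0=J/(4z_0^2)$. For $z\le z_0$ we therefore have $G'(z)\le zJ/(4z_0^2)$. For $z>z_0$, (8) gives

$$G'(z)\le\phi''(0)\ln\frac1{1-z}\le\frac J{4z_0^2}\ln\frac1{1-z}.$$

Integrating over $[0,1]$,

$$\operatorname{Ent}(g_+,g_-)\le\frac J{4z_0^2}\left(\frac{z_0^2}2+\delta\ln\frac e\delta\right)=\frac{KJ}8.\tag{9}$$

*Step 2: bounding $J$.* Let $\lambda_i$ and $\mu_j$ be the eigenvalues of $R_+$ and $R_-$. Let $W_{ij}$ be the squared overlaps of their eigenvectors, as in [NS09]. Then

$$J=\sum_{i,j}W_{ij}(\lambda_i-\mu_j)\ln\frac{\lambda_i}{\mu_j},$$

$$4\mathcal E_\theta(R_+,R_-)=\sum_{i,j}W_{ij}(\lambda_i^\theta-\mu_j^\theta)(\lambda_i^{1-\theta}-\mu_j^{1-\theta}).$$

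Consider a term with $\lambda=\mu e^v$ and $v>0$; the opposite order is symmetric. Apart from its weight, it contributes $\lambda v(1-e^{-v})$ to the first sum. To the second it contributes

$$\lambda(1-e^{-\theta v})(1-e^{-(1-\theta)v})\ge\lambda(1-\theta)(1-e^{-\theta v})(1-e^{-v}).$$

The function $v/(1-e^{-\theta v})$ is increasing. So when $v\le\ell$, the first contribution is at most $\ell/[(1-\theta)(1-e^{-\ell\theta})]$ times the second.

When $v>\ell$, the first contribution is at most $\lambda v\le\ell e^{-\ell}\lambda^2/\mu$. Since $R_-\ge\delta\bar g\ge\frac\delta2R_+$,

$$\sum_{i,j}W_{ij}\frac{\lambda_i^2}{\mu_j}=\operatorname{tr}R_+R_-^{-1}R_+\le2\ell\operatorname{tr}R_+ .$$

Adding the symmetric terms gives

$$J\le\frac{4\ell}{(1-\theta)(1-e^{-\ell\theta})}\,\mathcal E_\theta(R_+,R_-)+4\ell^2e^{-\ell}\operatorname{tr}\bar g.$$

Finally, $(R_+,R_-)=z_0(g_+,g_-)+\delta(\bar g,\bar g)$, so convexity gives $\mathcal E_\theta(R_+,R_-)\le\mathcal E_\theta(g_+,g_-)$. Substitute into (9) and use $K\le2$. $\square$

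### B. From One Bit to the Cube

**Proof of Theorem 4.** We follow the semigroup method of Gross [Gro75], whose use with mixed norms is due to [BK16, BR22].

*Step 1: tensorization.* For a positive definite function $g$ on the cube, let

$$\operatorname{Ent}(g)=\mathbb E\operatorname{tr}g\ln g-\operatorname{tr}(\mathbb Eg)\ln(\mathbb Eg),\qquad\mathcal E_\theta(g)=\sum_j\mathbb E\,\mathcal E_\theta(g_{j+},g_{j-}),$$

where $g_{j\pm}$ is $g$ with coordinate $j$ set to $\pm1$.

Reveal the coordinates in order. This writes $\operatorname{Ent}(g)$ as a sum over $j$ of expected two-point entropies of $g$ averaged over the coordinates after $j$. Joint convexity then gives $\operatorname{Ent}(g)\le\sum_j\mathbb E\operatorname{Ent}(g_{j+},g_{j-})$, as in [CT14].

Put $\eta=\ell^2e^{-\ell}$. If $\mathbb E\operatorname{tr}g=1$ and $\theta\le\theta_0$, Lemma 3 yields

$$\operatorname{Ent}(g)\le\frac{\ell}{2\gamma(1-e^{-\ell\theta})}\,\mathcal E_\theta(g)+n\eta.\tag{10}$$

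*Step 2: the flow.* By continuity we may assume that $f$ is positive definite. Let $f_s=N_{e^{-s}}f$, and define $\theta=\theta(s)$ by $e^{\ell\theta}-1=e^{-2\gamma s}(e^{\ell\theta_0}-1)$. Then

$$-\dot\theta=2\gamma(1-e^{-\ell\theta})/\ell.\tag{11}$$

For a nonzero matrix $C$ with $D$ columns, set

$$\Psi(s,C)=\theta\ln\mathbb E\operatorname{tr}(Cf_sC^\dagger)^{1/\theta}-\theta\ln\operatorname{tr}(CC^\dagger)^{1/\theta}.$$

Polar decomposition and scaling show that $\max_C\Psi(s,C)=\ln\|f_s\|_{(\theta)}$.

Fix $s>0$ and a maximizer $C$. Restricting to its range, we may assume that $C$ has full row rank, so that $\Psi$ is smooth near $(s,C)$. Let

$$g=\frac{(Cf_sC^\dagger)^{1/\theta}}{\mathbb E\operatorname{tr}(Cf_sC^\dagger)^{1/\theta}},\qquad\omega=\frac{(CC^\dagger)^{1/\theta}}{\operatorname{tr}(CC^\dagger)^{1/\theta}}.$$

For Hermitian $Y$, the derivative of $\Psi(s,(I+\epsilon Y)C)$ at $\epsilon=0$ is $2\operatorname{tr}Y(\mathbb Eg-\omega)$. It vanishes at a maximizer, so $\omega=\mathbb Eg$.

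*Step 3: differentiation.* Keep $C$ fixed and differentiate in $s$. The dependence through $\theta$ contributes

$$\dot\theta\,(-\mathbb E\operatorname{tr}g\ln g+\operatorname{tr}\omega\ln\omega)=-\dot\theta\operatorname{Ent}(g).$$

We also have $\dot f_s=-\sum_jL_jf_s$, where $L_j$ subtracts the average over coordinate $j$. This contributes

$$-\sum_j\mathbb E\operatorname{tr}g^{1-\theta}L_j(g^\theta)=-\mathcal E_\theta(g).$$

By (10) and (11), $\partial_s\Psi(s,C)\le-n\eta\,\dot\theta$.

Let $\Phi(s)=\ln\|f_s\|_{(\theta(s))}+n\eta\,\theta(s)$. The matrix $C$ is optimal at time $s$ and admissible at time $s-\epsilon$. Hence $\Phi(s)-\Phi(s-\epsilon)\le o(\epsilon)$. So $\Phi$ is continuous, and its upper left derivative is nonpositive everywhere. It is therefore nonincreasing. Comparing $s=0$ with $s=\ln(1/\rho)$ proves the theorem. $\square$

**Corollary 1.** *If $0\le Q_y\le I$ are $D\times D$ matrices with $\|\mathbb E_yQ_y\|\le\beta$, then, in the notation of Theorem 4,*

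$$\mathbb E_x\|N_\rho Q(x)\|\le D^{\theta_1}\beta^{\theta_0}\exp\!\left(n\theta_0\ell^2e^{-\ell}\right).\tag{12}$$

**Proof of Corollary 1.** The choice $\omega=I/D$ shows that the left side is at most $D^{\theta_1}\|N_\rho Q\|_{(\theta_1)}$.

The Araki–Lieb–Thirring inequality [Ara90] states that $\operatorname{tr}(BAB)^q\le\operatorname{tr}B^qA^qB^q$ for $A,B\ge0$ and $q\ge1$. It gives

$$\operatorname{tr}(\omega^{\theta_0/2}Q_y\omega^{\theta_0/2})^{1/\theta_0}\le\operatorname{tr}\omega Q_y^{1/\theta_0}\le\operatorname{tr}\omega Q_y .$$

Thus $\|Q\|_{(\theta_0)}\le\beta^{\theta_0}$, and Theorem 4 applies. $\square$

## IV. QUANTUM ASSOCIATIVE MEMORY

The memory has two parameters: a threshold $u\in(0,1]$ and a number $c'>1/u$. Set

$$B=\lfloor1/\kappa\rfloor,\qquad k=\left\lfloor\frac{c'\ln m}{\ln B}\right\rfloor.$$

For small $\kappa$ and large $n$ we have $kB\le n$. Split the first $kB$ coordinates into $k$ blocks of length $B$, and give each block a register $\mathbb C^B$.

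### A. Storing New Patterns

Let $y^{(b)}$ be block $b$ of $y$, and let $|y_b\rangle=y^{(b)}/\sqrt B$. The projectors $|y_b\rangle\langle y_b|$ act on different registers, so they commute. Let $P_y$ project onto the subspace on which at least $uk$ of them equal $1$. Using one more register $\mathbb C^n$, define

$$H_y=\frac1n\,P_y\otimes\sum_{j:\,y_j=1}|j\rangle\langle j|.\tag{13}$$

A pattern is stored by adding $H_y$ to the Hamiltonian, and deleted by subtracting it. The dimension is $D=nB^k\le nm^{c'}$, and the $mn$ stored bits describe the operator completely.

### B. Pattern Completion and Correction

Let $v_b$ be block $b$ of the cue, with $1/2$ added to its first entry. The shift ensures that $v_b$ is never orthogonal to $y^{(b)}$. The probe state is

$$|\psi_x\rangle=\bigotimes_{b=1}^k\frac{v_b}{\|v_b\|}.$$

A register of the probe passes the test $|y_b\rangle\langle y_b|$ with probability about $\rho^2$ for the target. For an unrelated pattern it passes with average probability $1/B$.

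**Algorithm 1: Quantum Recall**

*Given:* the memory operator $U=e^{iH}$, a cue $x$, and the amplitude bound $a$ of Theorem 5.

1. For each $j\in\{1,\dots,n\}$, use a controlled call to $U$ to form the Hadamard test whose outcome "$-$" has amplitude
$$A_j=\left\|\tfrac12(I-U)\,|\psi_x\rangle|j\rangle\right\|.$$
2. Estimate each $A_j$ to within $0.1a/n$, with failure probability at most $n^{-2}$.
3. Output $y_j=1$ if the estimate exceeds $0.2a/n$, and $y_j=-1$ otherwise.

Amplitude estimation attains additive error $\epsilon$ with $O(1/\epsilon)$ calls and with probability at least $8/\pi^2$ [BHMT02]. Taking medians, the algorithm makes $O(a^{-1}n^2\log n)$ calls.

## V. ANALYSIS OF THE QUANTUM ASSOCIATIVE MEMORY

### A. Time Complexity Analysis

**Theorem 5.** *Fix $\sigma$, $p$, $u\neq\rho^2$ and $c'>1/u$. For small enough $\kappa$ and large $n$, rule (13) is bounded Hebbian. Algorithm 1 succeeds with probability $1-o(1)$, for a choice of $a$ satisfying*

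$$a^2=\begin{cases}\exp\!\big(-k\,[\,d(u\|\rho^2)+\epsilon_B+o(1)\,]\big),&u>\rho^2,\\[2pt]1/2,&u<\rho^2,\end{cases}$$

*where $\epsilon_B\to0$ as $B\to\infty$. If $u=1$, the rule has small writes.*

**Proof of Theorem 5.** *The signal.* Let $w_b=\langle y_b|v_b\rangle^2/\|v_b\|^2$. These variables are independent and identically distributed. Given their values, $\|P_y\psi_x\|^2$ is the probability that independent coins with biases $w_1,\dots,w_k$ show at least $uk$ heads.

By Hoeffding's inequality, $w_b$ is within any fixed distance of $\rho^2$, except with probability $e^{-\Omega(B)}$. Also $w_b\ge1/(9B^2)$ always, because $v_b\cdot y^{(b)}\in\mathbb Z+\frac12$ and $\|v_b\|\le\frac32\sqrt B$. Hence

$$\epsilon_B:=\frac1B+\mathbb E\ln\max\left(1,\frac{\rho^2}{w_b}\right)\longrightarrow0 .$$

A coin of bias $w_b$ dominates the product of two independent coins with biases $\rho^2$ and $\min(1,w_b/\rho^2)$. Requiring all coins of the second kind to show heads gives

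$$\|P_y\psi_x\|^2\ge\Pr[\mathrm{Bin}(k,\rho^2)\ge uk]\ \prod_b\min(1,w_b/\rho^2).$$

By the law of large numbers, the product is at least $e^{-k\epsilon_B}$ with probability $1-o(1)$. For $u>\rho^2$, take $a^2=e^{-k\epsilon_B}\Pr[\mathrm{Bin}(k,\rho^2)\ge uk]$. Stirling's formula shows that this has the stated form.

For $u<\rho^2$ and large $B$ we have $\mathbb Ew_b>u$, so $\mathbb E\|P_y\psi_x\|^2\to1$. In both cases,

$$\|P_y\psi_x\|\ge a\quad\text{with probability }1-o(1).\tag{14}$$

*The crosstalk.* Since $\mathbb E|y_b\rangle\langle y_b|=I/B$, we have $\mathbb EP_y=\beta_0I$, where

$$\beta_0=\Pr[\mathrm{Bin}(k,1/B)\ge uk]\le2^kB^{-uk}.$$

Thus $m\beta_0\le m^{1-uc'+O(1/\ln B)}$, while $a^2\ge m^{-O(1/\ln B)}$. Because $uc'>1$, the ratio $m\beta_0/a^2$ is exponentially small in $n$ once $\kappa$ is small.

In particular $\|\mathbb EH^2\|\le m\beta_0+(m\beta_0)^2\le\pi^2$, so the rule is bounded Hebbian. If $u=1$, then $P_y$ has rank one and $\operatorname{tr}H_y^2\le1$, so the writes are small by Lemma 1.

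Let $S=\sum_iP_{y^i}$ and $S'=S-P_y$. The matrix Chernoff bound [Tro12] applies to a sum of independent $N\times N$ matrices between $0$ and $I$. If the mean of the sum has norm $\mu\le t$, the sum has norm above $t$ with probability at most $N(e\mu/t)^t$. Here $\mu\le1$ and $N\le2^n$, so $\|S\|\le n$ with probability $1-o(1)$.

The matrix $S'$ is independent of $x$. By Markov's inequality, $\langle\psi_x|S'|\psi_x\rangle\le nm\beta_0$ with probability $1-o(1)$. On these events, every partial sum $S''$ of $S'$ satisfies

$$\|S''\psi_x\|^2\le n\langle\psi_x|S'|\psi_x\rangle\le n^2m\beta_0\le(0.1a)^2.\tag{15}$$

*The decision.* On the subspace labelled $j$, the Hamiltonian is $S_j/n$, where $S_j=\sum_{i:\,y^i_j=1}P_{y^i}$. Therefore $A_j=\|\sin(S_j/2n)\psi_x\|$. Since $0\le S_j/n\le I$, this lies between $0.47\|S_j\psi_x\|/n$ and $0.5\|S_j\psi_x\|/n$.

By (14) and (15), $A_j\ge0.4a/n$ if $y_j=1$, and $A_j\le0.05a/n$ otherwise. All $n$ estimates are accurate with probability at least $1-1/n$, and then every output bit is correct. $\square$

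For $u>\rho^2$, Theorem 5 gives the recall exponent

$$\frac{c'\,[\,d(u\|\rho^2)+\epsilon_B\,]}{2\ln B}.\tag{16}$$

### B. Optimality for Pattern Correction

**Proof of Theorem 1.** Let $1<c<\rho^{-2}$. For the upper bound, choose $u\in(1/c,1)$ and $c'\in(1/u,c)$ in (16). Let $\kappa\to0$, and then let $u$ decrease to $1/c$.

For the lower bound, fix $\epsilon>0$ and put

$$\ell=(1+\epsilon)\ln\frac1\kappa,\qquad t=\ln\frac{1-\rho^2}{\rho^2(c-1)}>0,\qquad\theta_0=\frac t\ell .$$

For small $\kappa$ these are admissible in Theorem 4, and $ne^{-\ell}\le\kappa^\epsilon\ln m$. Apply Lemma 2 and (12) with $D\le m^c$ and $\beta=m^{-1+o(1)}$. Letting $n\to\infty$ gives

$$2\ell\,\tau(\kappa,c)\ge t(1-\ell^2\kappa^\epsilon)-c\ln\!\big(1+\rho^{2\gamma}(e^t-1)\big).$$

As $\kappa\to0$ we have $\gamma\to1$ and $\ell^2\kappa^\epsilon\to0$. The right side tends to

$$t-c\ln\frac{c(1-\rho^2)}{c-1}=\ln\frac1{c\rho^2}+(c-1)\ln\frac{c-1}{c(1-\rho^2)}=c\,d\!\left(\frac1c\,\Big\|\,\rho^2\right).$$

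Letting $\epsilon\to0$ proves (3).

If $c>\rho^{-2}$, apply Theorem 5 with $1/c<u<\rho^2$ and $1/u<c'<c$.

If $c<1$, use Lemma 2 together with $\alpha\le\mathbb E_y\operatorname{tr}Q_y\le D\,m^{-1+o(1)}$. $\square$

The two bounds agree for a simple reason. At $\gamma=1$, (7) makes $\ell\theta_1$ the logarithmic moment generating function of a coin with bias $\rho^2$, evaluated at $\ell\theta_0$. The bound for an arbitrary memory is thus the Chernoff bound for the coins in Theorem 5.

### C. Optimality for Small Writes

**Proof of Theorem 2.** For the upper bound, take $u=1$ in (16), let $\kappa\to0$, and then let $c'$ decrease to $1$. Note that $d(1\|\rho^2)=2\ln(1/\rho)$.

For the lower bound, let $\|\mathbb E_yQ_y\|\le\beta=m^{-1+o(1)}$ and $\mathbb E_y\operatorname{tr}Q_y\le r=m^{o(1)}$. In terms of the Fourier coefficients of $Q$,

$$\mathbb E[Q_y\mid x]=\sum_S\widehat Q(S)\prod_{j\in S}(1-2p)x_j .$$

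Split this sum into a part $F_{\le}$ with $|S|\le L$ and a remainder $F_>$.

The products are orthogonal functions of $x$, with mean square $\rho^{2|S|}$. By Parseval's identity,

$$\mathbb E\|F_>\|\le\big(\mathbb E\operatorname{tr}F_>^2\big)^{1/2}\le\rho^L\big(\mathbb E\operatorname{tr}Q_y^2\big)^{1/2}\le\rho^L\sqrt r .$$

For a unit vector $\psi$, the function $g(y)=\langle\psi|Q_y|\psi\rangle$ takes values in $[0,1]$ and has mean at most $\beta$. Fix $\epsilon\in(0,1/4)$. Inequality (6) gives $\sum_S\epsilon^{|S|}\hat g(S)^2\le\beta^{2/(1+\epsilon)}$. By Cauchy–Schwarz, for every $x$,

$$|\langle\psi|F_\le(x)|\psi\rangle|\le\sum_{|S|\le L}|\hat g(S)|\le\beta^{1/(1+\epsilon)}\left(\frac{en}{\epsilon L}\right)^{L/2}.$$

Take $L=\lfloor2(1-2\epsilon)\ln m/\ln(1/\kappa)\rfloor$. The last factor is then $m^{1-2\epsilon+o(1)}$, as $n\to\infty$ and then $\kappa\to0$. So $\|F_\le(x)\|\le m^{-\epsilon/2}$ for small $\kappa$ and large $n$, and

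$$\alpha\le m^{-\epsilon/2}+\rho^L\sqrt r.$$

For small $\kappa$, the first term is smaller than $\rho^L$. Lemma 2 now gives $\tau_{\rm small}(\kappa)\ln(1/\kappa)\ge(1-2\epsilon)\ln(1/\rho)$. Let $\epsilon\to0$. $\square$

### D. Diagonal Operators

**Proof of Theorem 3.** Here $Q_y$ is diagonal. Its entries $q_i(y)$ lie in $[0,1]$ and have means at most $\beta=m^{-1+o(1)}$. By (6),

$$\alpha=\mathbb E\max_iN_\rho q_i\le\Big(\sum_i\|N_\rho q_i\|_s^s\Big)^{1/s}\le D^{1/s}\beta^{1/w}.$$

Choose $w=(1-\rho^2)/(1-\rho\sqrt c)$ and $s=w\sqrt c/\rho$. Then $w-1=\rho^2(s-1)$, and

$$\frac1w-\frac cs=\frac{(1-\rho\sqrt c)^2}{1-\rho^2}.$$

Apply Lemma 2. $\square$

## VI. COMPARISON TO PREVIOUS WORK

**Quantum associative memories.** The operator of [SEB] has low contention and small writes, so Theorem 2 covers it under any recall algorithm.

The memories of [VM00, Tru26] are built on a uniform superposition of the patterns. Suppose this state is accessed through the reflection that exchanges it with a fixed orthogonal state. A write then changes the operator by $O(m^{-1/2})$ in norm, and Lemma 2 gives $T=\Omega(\sqrt m)$. Trugenberger [Tru26] found that precise recall by his algorithm takes exponential time at exponential capacity, and asked whether more general retrieval procedures change the scaling. Theorems 1 and 2 answer the corresponding question for low-contention operators at small storage rates.

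**Ingredients of the construction.** Hebbian sums of projectors onto amplitude-encoded patterns appear in [RBWL18], and the states are quantum fingerprints [BCWW01]. Tensor powers are used to suppress accidental correlations in dense associative memories [KH16] and in Valiant's algorithm for finding correlated pairs [Val15]. Rule (13) combines these ideas with a threshold, and varying the threshold traces out the optimal curve.

**Near-neighbor search.** In the classical hashing model, the optimal query exponent with space $m^c$ is

$$\big(\sqrt{1-\rho^2}-\rho\sqrt{c-1}\big)^2$$

in our notation [ALRW17]; see also [Chr17]. Grover search over the buckets can halve this exponent. Lower bounds for hashing-based quantum search with bounded memory appear in [CHKLS24]. The plan of combining contention with an expansion inequality comes from this literature, in particular from [PTW10]. Theorem 3 is a direct adaptation of it. Theorem 1 shows that non-commuting writes obey a different trade-off.

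**Operator inequalities.** Ben-Aroya, Regev and de Wolf [BRW08] proved a matrix-valued hypercontractive inequality for Schatten exponents between $1$ and $2$. Beigi and King [BK16] related completely bounded hypercontractivity to logarithmic Sobolev inequalities. Bardet and Rouzé [BR22] showed that an additive loss is unavoidable in the latter, and gave general bounds on the constants. To our knowledge, Lemma 3, with its exponentially small loss, and the law (7) are new. The factor $2$ in (7) cannot be increased, because the resulting lower bound would contradict Theorem 5.

**Unitary synthesis.** Any $q$-qubit unitary can be approximated using polynomially many calls to a Boolean oracle [Ope26, BRSL26]. This is consistent with Theorem 3, since those constructions do not keep the size of the oracle comparable to $2^q$.

## VII. NUMERICAL EXAMPLES

Table I evaluates Theorems 1 and 3 for cues with 25% errors, that is, $\rho=1/2$.

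**TABLE I:** Recall exponents for dimension $D=m^c$.

| $c$ | $\to1$ | 1.5 | 2 | 3 | $\to4$ |
|---|---|---|---|---|---|
| General operators: limit of $\tau\ln(1/\kappa)$ | 0.693 | 0.288 | 0.144 | 0.026 | 0 |
| Diagonal operators: lower bound on $\tau$ | 0.167 | 0.100 | 0.057 | 0.012 | 0 |

The first row must be divided by $\ln(1/\kappa)$ to give an exponent, whereas the second holds for every $\kappa$. Since $\ln(1/\kappa)$ grows slowly, the separation is asymptotic, and the table does not predict performance at small sizes.

## VIII. CONCLUSIONS

For random patterns and low-contention memory operators, we determined the trade-off between dimension and recall time for error correction, to leading order at small storage rates. For rules with small writes, we also determined the optimal time for pattern completion. Hebbian rules are optimal in both cases. For error correction with $1<c<\rho^{-2}$, their exponent is smaller than that of any diagonal low-contention rule by a factor of at least order $\ln(1/\kappa)$.

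Three questions remain open: the exact exponent at a fixed rate $\kappa$, the trade-off for completion with large writes, and whether high contention can help.
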